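\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bS}{\mathbb{S}^1}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\gL}{\mathfrak{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\vep}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Toeplitz matrices with exponentially small noise]{A short proof of the limiting spectral law for banded Toeplitz matrices with exponentially small noise}
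\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Basak determined the limiting spectral distribution of $T_N(a)+r^NE_N$, where $T_N(a)$ is a finitely banded Toeplitz matrix, $0<r<1$, and the entries of $E_N$ are independent, centered and anti-concentrated, with uniformly bounded second moments. We give a short, self-contained proof of this theorem. The combinatorial expansion of the determinant is replaced by one diagonal similarity and one Schur complement of bounded size. The argument does not need the entries to be centered. It also gives Basak's limit theorems for super-exponentially small noise, and for sub-exponentially small noise when the symbol is continuous and its range has zero area, under the hypotheses on the noise made in those theorems.
\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Spectral instability and diagonal similarity}
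A perturbation of size $r^N$, with $0<r<1$, can move the eigenvalues of a non-normal $N\times N$ matrix by a distance of order one. For Toeplitz matrices there is a simple reason: the perturbation is exponentially small in the standard basis, but not in a suitably rescaled one.

\begin{example}
Let $J_N$ be the nilpotent Jordan block, so that $J_N^t$ has ones on its first subdiagonal. Let $E_N$ have entries of order one, and put $D=\diag(r,r^2,\ldots,r^N)$. Then
\[
D\,(J_N^t+r^NE_N)\,D^{-1}=rJ_N^t+\bigl(r^{N+i-j}E_N(i,j)\bigr)_{i,j=1}^N .
\]
The weights $r^{N+i-j}$ are at most $r$, with equality in the upper right corner. This corner is the position that has to be filled to turn $J_N^t$ into a cyclic shift.
\end{example}

We show that this change of basis, with a radius adapted to the spectral parameter, leads directly to the limiting spectral distribution (LSD) for every finitely banded Toeplitz matrix.

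\subsection*{Earlier work on random perturbations}
For polynomially small noise, the LSD of a banded Toeplitz matrix was found by Basak, Paquette and Zeitouni \cite{BPZ} and by Sj\"ostrand and Vogel \cite{SV}. An extension to twisted Toeplitz matrices with rough symbols is due to No\"el \cite{Noel}. The survey of Basak \cite{B} proves three further limit laws. They concern continuous symbols, exponentially small noise, and super-exponentially small noise \cite[Theorems 2.10--2.12]{B}.

The exponential case is the most demanding of the three, and it is our main subject. The only earlier proof we know of is that of \cite[Section 3.2]{B}, which develops the method of \cite{BPZ,BZ}. It splits the characteristic polynomial into $N+1$ terms that are homogeneous in the noise, and expresses arbitrary Toeplitz minors as sums over interlacing arrays. The terms are then compared by means of Widom's formula, two combinatorial lemmas on the arrays, second moment estimates, and an anti-concentration inequality for polynomials.

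Our proof uses none of these steps. After the change of basis the noise is still small in norm, but the relevant corner entries are no longer exponentially small. Deleting a bounded number of rows and columns leaves a well conditioned matrix, whose determinant is easy to evaluate. Restoring them increases the determinant by at most a bounded factor, and the corner entries prevent it from dropping by an exponential factor.

The ingredients have a history. Diagonal similarity goes back to Schmidt and Spitzer \cite{SS}, and the radii $\vep^{\pm1/N}$ appear in the description of $\vep$-pseudospectra by Reichel and Trefethen \cite{RT}. The Toeplitz minor that we retain, and the idea of conditioning on all entries but one, are already used for lower bounds in \cite{B,BPZ,BZ}. A Schur complement of bounded size also underlies the Grushin problem of \cite{SV}. Our contribution is to apply the similarity to the noise as well, so that this single minor gives both the upper and the lower bound.

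Section \ref{sec:results} states the results. The exponential and super-exponential cases are proved in Sections \ref{sec:zero}--\ref{sec:similarity}, using only textbook linear algebra, analysis and probability. Section \ref{sec:cont} adapts the argument to continuous symbols.

\subsection{Notational conventions}
We write $\|M\|$, $\|M\|_{\HS}$ and $s_{\min}(M)$ for the operator norm, the Hilbert--Schmidt norm and the least singular value of a matrix $M$, and $L_M$ for the empirical probability measure of its eigenvalues. For matrices, $O(\cdot)$ and $o(\cdot)$ refer to the operator norm. An event holds \emph{with high probability} if its probability tends to one. Put $x\vee y=\max\{x,y\}$, $x\wedge y=\min\{x,y\}$ and $(x)_+=x\vee0$. For a function $b$ on the unit circle $\bS$ and a complex random variable $\xi$, let
\[
G(b):=\frac1{2\pi}\int_0^{2\pi}\log|b(e^{\mathrm{i}\theta})|\,d\theta,
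\qquad
\gL(\xi,t):=\sup_{y\in\bC}\bP(|\xi-y|\le t).
\]
Winding numbers are taken around the origin.

\section{Random perturbations of Toeplitz matrices}\label{sec:results}

A continuous symbol $a:\bS\to\bC$ with Fourier coefficients $a_k$ defines the matrix $T_N(a):=(a_{i-j})_{i,j=1}^N$, which satisfies $\|T_N(a)\|\le\|a\|_\infty$. We are mainly concerned with nonconstant Laurent polynomials
\begin{equation}\label{eq:symbol}
a(\zeta)=\sum_{k=-N_-}^{N_+}a_k\zeta^k ,
\end{equation}
where $N_\pm\ge0$ are taken as small as possible.

\begin{dfn}[Limiting log-potential]
Let $I_r:=[r,1/r]$ for $0<r<1$, and $I_0:=(0,\infty)$. For $a$ as in \eqref{eq:symbol} and $z\in\bC$, set
\[
\Phi_z(\rho):=\frac1{2\pi}\int_0^{2\pi}\log|a(\rho e^{\mathrm{i}\theta})-z|\,d\theta,
\qquad
\cL_{a,r}(z):=\inf_{\rho\in I_r}\Phi_z(\rho).
\]
\end{dfn}

For $z\ne a_0$ the polynomial $\zeta^{N_-}(a(\zeta)-z)$ has $N_++N_-$ roots, all nonzero, which we order as $|\zeta_1|\ge|\zeta_2|\ge\cdots$. Let $a_*$ be its leading coefficient; this is $a_{N_+}$ if $N_+>0$, and $a_0-z$ otherwise. Put
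\[
w_z(\rho):=N_+-\#\{j:|\zeta_j|>\rho\}.
\]
If no root has modulus $\rho$, then $w_z(\rho)$ is the winding number of $\zeta\mapsto a(\rho\zeta)-z$ on $\bS$. Jensen's formula reads
\begin{equation}\label{eq:jensen}
\Phi_z(\rho)=\log|a_*|+\sum_{j=1}^{N_+-w_z(\rho)}\log|\zeta_j|+w_z(\rho)\log\rho .
\end{equation}
Thus $\Phi_z$ is a convex, piecewise linear function of $\log\rho$, with slope $w_z$.

\subsection{Limiting spectral distribution}
Two conditions on the $N\times N$ noise matrix $E_N$ will be used.

\begin{assumption}[Size of the noise]\label{ass:hs}
$\bE\|E_N\|_{\HS}^2=O(N^2)$.
\end{assumption}

\begin{assumption}[Anti-concentration]\label{ass:ac}
The entries of $E_N$ are independent, and for every $\eta>0$,
\[
\lim_{N\to\infty}\max_{i,j}\gL\bigl(E_N(i,j),e^{-\eta N}\bigr)=0 .
\]
\end{assumption}

\begin{theorem}[Exponentially and super-exponentially small noise]\label{thm:main}
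Let $a$ be as in \eqref{eq:symbol}, and let $\delta_N\ge0$ satisfy $\delta_N^{1/N}\to r\in[0,1)$. Suppose that $E_N$ satisfies Assumption \ref{ass:hs} and, if $r>0$, also Assumption \ref{ass:ac}. Then $\mu_{a,r}:=\frac1{2\pi}\Delta\cL_{a,r}$ is a probability measure, and $L_{T_N(a)+\delta_NE_N}$ converges to $\mu_{a,r}$ weakly, in probability.
\end{theorem}

The case $\delta_N=r^N$ contains \cite[Theorem 2.11]{B}. There the entries are independent and centered, have uniformly bounded second moments, and satisfy $\limsup_N\max_{i,j}\gL(E_N(i,j),\vep)\le C\vep^{s}$ for some $C,s>0$ and all small $\vep$. These hypotheses imply Assumptions \ref{ass:hs} and \ref{ass:ac}, because $e^{-\eta N}$ is eventually smaller than any fixed $\vep$. The potential is given in \cite{B} by cases; Remark \ref{rem:same} checks that it agrees with $\cL_{a,r}$ almost everywhere.

Taking $\delta_N=0$ shows that $\mu_{a,0}$ is the LSD of the unperturbed matrices, found by Hirschman \cite{H}. Hence the case $r=0$ gives \cite[Theorem 2.12]{B}. The description of the unperturbed potential as a minimum is familiar in physics, where $\Phi_z$ is called the Ronkin function \cite{WSW}. A minimum over a bounded interval of radii appears in \cite{GFHW}, for matrices with exponentially decaying long-range couplings.

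The same method, with no change of basis, handles continuous symbols.

\begin{theorem}[Sub-exponentially small noise and continuous symbols]\label{thm:cont}
Let $a\in C(\bS)$, with $a(\bS)$ of zero area. Let $0<\delta_N=o(N^{-1/2})$ and $\bE\|E_N\|=O(N^{1/2})$. Assume one of the following.
\begin{enumerate}
\item[(i)] $\delta_N\ge N^{-K}$ for some $K>0$ and all large $N$, and for every $\kappa>0$ there is $\beta>0$ such that
$\sup_{\|M\|\le N^\kappa}\bP\bigl(s_{\min}(E_N+M)\le N^{-\beta}\bigr)\to0$, the supremum being over deterministic $M$.
\item[(ii)] $\log(1/\delta_N)=o(N)$, and Assumption \ref{ass:ac} holds.
\end{enumerate}
Then $L_{T_N(a)+\delta_NE_N}$ converges weakly, in probability, to the image under $a$ of the uniform measure on $\bS$.
\end{theorem}

The two parts contain the two parts of \cite[Theorem 2.10]{B}. The second part of that theorem assumes independent, centered, real entries with unit variance and log-concave densities. Such densities, and their fourth moments, are bounded by absolute constants \cite[Section 5]{LV}. The first bound gives Assumption \ref{ass:ac}. The second gives the norm condition, since $\bE\|E_N\|=O(N^{1/2})$ whenever the entries are independent and centered with uniformly bounded fourth moments \cite{L}.

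\subsection*{Open problems}
Assumption \ref{ass:ac}, like its counterpart in \cite{B}, excludes noise with $\pm1$ entries, and our argument does not cover such noise when $0<r<1$. Nor does it address the question of outliers under exponentially small noise, raised in \cite{B}.

\section{Proofs of the limit laws}\label{sec:proofs}

\subsection{Symbols with zero winding number}\label{sec:zero}
The first lemma is a special case of classical theorems of Szeg\H{o}, Baxter, and Gohberg and Feldman; see \cite[Chapters 2 and 5]{BS}. We include a proof. It is a simple version of the usual localization argument for finite sections, in which inverses valid near the two ends are glued together.

\begin{lemma}\label{lem:zero}
Let $c$ be a Laurent polynomial with no zeros on $\bS$ and winding number $0$. Then $T_n(c)$ is invertible for large $n$, and
\[
\|T_n(c)^{-1}\|=O(1),\qquad \frac1n\log|\det T_n(c)|\to G(c).
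\]
\end{lemma}

\begin{proof}
Separate the nonzero roots of $c$ inside the circle from those outside. As the winding number is zero, no power of $\zeta$ is left over, and $c=uv$ with
\[
u(\zeta)=\prod_k(1-\alpha_k\zeta^{-1}),\qquad v(\zeta)=\gamma\prod_k(1-\beta_k\zeta),\qquad |\alpha_k|,|\beta_k|<1 .
\]
Here $G(c)=\log|\gamma|$. Let $m$ bound the number of factors in each product. Put $T=T_n(c)$ and
\[
U=T_n(u)=\prod_k(\Id-\alpha_kJ_n),\qquad V=T_n(v)=\gamma\prod_k(\Id-\beta_kJ_n^t).
\]
Then $\det UV=\gamma^n$, and $U^{-1},V^{-1}=O(1)$ by the Neumann series.

In the sum $c_{i-j}=\sum_{k\in\mathbb{Z}}u_{i-k}v_{k-j}$, only indices with $i\vee j\le k\le (i\wedge j)+m$ contribute. Hence $T-UV$ vanishes outside its lower right $m\times m$ corner. Likewise $T-VU$ vanishes outside its upper left $m\times m$ corner. With $X=\diag(\frac1n,\frac2n,\ldots,1)$ and $Y=\Id-X$, it follows that $X(T-VU)$ and $Y(T-UV)$ are $O(1/n)$. Since $J_nX-XJ_n=J_n/n$, the matrices $X$ and $Y$ commute with $U$ and $V$ up to $O(1/n)$. Therefore
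\[
\bigl((VU)^{-1}X+(UV)^{-1}Y\bigr)\,T=X+Y+O(1/n)=\Id+O(1/n),
\]
and so $T^{-1}=O(1)$.

Finally, $(UV)^{-1}T-\Id$ has rank at most $m$, so at most $m$ eigenvalues of $(UV)^{-1}T$ differ from $1$. Their moduli are bounded above and below, because this matrix and its inverse are $O(1)$. Thus $\log|\det T|=n\log|\gamma|+O(1)$.
\end{proof}

\subsection{Removing a corner}\label{sec:corner}
We next show that, with a little noise in one corner, the determinant asymptotics hold for any winding number.

\begin{proposition}\label{prop:corner}
Let $b$ be a Laurent polynomial with no zeros on $\bS$ and winding number $d$. Let $F_N$ be random matrices with $\|F_N\|\to0$ in probability. If $d\ne0$, suppose also that the entries of $F_N$ are independent, and that $\gL(\xi_k,e^{-\eta N})\to0$ for all $\eta>0$ and $1\le k\le|d|$, where
\[
\xi_k:=\begin{cases}F_N(k,N+1-k),&d>0,\\ F_N(N+1-k,k),&d<0.\end{cases}
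\]
Then $\frac1N\log|\det(T_N(b)+F_N)|\to G(b)$ in probability.
\end{proposition}

\begin{proof}
Transposition replaces $b(\zeta)$ by $b(1/\zeta)$, so we may assume $d\ge0$. For $0\le k\le d$, let $A_k$ be obtained from $T_N(b)+F_N$ by deleting the first $k$ rows and the last $k$ columns. Then
\[
A_d=T_{N-d}(c)+F',\qquad c(\zeta):=\zeta^{-d}b(\zeta),\qquad \|F'\|\le\|F_N\| .
\]
Lemma \ref{lem:zero} applies to $c$, and $G(c)=G(b)$. Hence $A_d=T_{N-d}(c)(\Id+Z)$ with $\|Z\|\to0$ in probability. All eigenvalues of $\Id+Z$ lie within $\|Z\|$ of $1$. Consequently, for some constant $C$,
\begin{equation}\label{eq:core}
\frac1N\log|\det A_d|\to G(b)\ \text{ in probability},\qquad \bP(\|A_d^{-1}\|\le C)\to1 .
\end{equation}
If $d=0$ we are done. Otherwise we compare $\det A_0$ with $\det A_d$.

\smallskip\noindent
\textbf{Step I (Upper bound).}
Write $A_0=\begin{pmatrix}P&Q\\A_d&R\end{pmatrix}$, where $Q$ is $d\times d$. When $A_d$ is invertible,
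\begin{equation}\label{eq:schur}
|\det A_0|=|\det A_d|\,|\det S|,\qquad S:=Q-PA_d^{-1}R .
\end{equation}
With high probability $\|A_0\|\le\|b\|_\infty+1$ and $\|S\|\le\|A_0\|+C\|A_0\|^2$. Then $|\det S|\le\|S\|^d$ is bounded by a constant.

\smallskip\noindent
\textbf{Step II (Lower bound).}
The variable $\xi_k$ sits in the upper right corner of $A_{k-1}$. Expanding along the first row,
\[
\det A_{k-1}=\pm\,\xi_k\det A_k+W_k ,
\]
where $\det A_k$ and $W_k$ depend only on the other entries of $F_N$. Conditioning on those entries gives
\[
\bP\bigl(|\det A_{k-1}|<e^{-\eta N}|\det A_k|\bigr)\le\gL(\xi_k,e^{-\eta N})\to0 .
\]
(The event is empty if $\det A_k=0$.) By a union bound over $1\le k\le d$, we have $|\det A_0|\ge e^{-d\eta N}|\det A_d|$ with high probability. Since $\eta>0$ is arbitrary, the two steps and \eqref{eq:core} prove the proposition.
\end{proof}

\subsection{Diagonal similarity}\label{sec:similarity}
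We first select the radius.

\begin{lemma}\label{lem:radius}
Let $a$ be as in \eqref{eq:symbol} and $0\le r<1$. For almost every $z$ there is $\rho\in I_r$ such that $z\notin a(\rho\bS)$ and $d:=w_z(\rho)$ satisfies
\begin{equation}\label{eq:cases}
d=0,\qquad\text{or}\qquad d>0\text{ and }\rho=r,\qquad\text{or}\qquad d<0\text{ and }\rho=1/r .
\end{equation}
For this radius, $\Phi_z(\rho)=\cL_{a,r}(z)$. When $r=0$, only the first case occurs.
\end{lemma}

\begin{proof}
We check that $w_z$ vanishes on an interval for almost every $z$, a fact that goes back to \cite{SS}. Let $g=\gcd\{k\ne0:a_k\ne0\}$. Away from finitely many $z$, the roots of $a(\zeta)=z$ are simple and locally holomorphic in $z$. Suppose that two branches over a disc have equal moduli on a set of positive area. By real analyticity their moduli agree on the whole disc, so their ratio is a constant $\omega$. Then $a(\omega\zeta)\equiv a(\zeta)$, which means $\omega^g=1$. Conversely, multiplication by a $g$-th root of unity permutes the roots. So for almost every $z$ all jumps of $w_z$ have size exactly $g$. As $w_z$ increases from $-N_-$ to $N_+$, both multiples of $g$, it takes the value $0$ on an interval.

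Pick a point in the interior of that interval, and let $\rho$ be the point of $I_r$ nearest to it. Monotonicity of $w_z$ gives \eqref{eq:cases}. Also $z\notin a(\rho\bS)$, provided that for $r>0$ we discard the null sets $a(r^{\pm1}\bS)$. By \eqref{eq:cases} and convexity in $\log\rho$, this radius minimizes $\Phi_z$ on $I_r$.
\end{proof}

The passage from determinants to eigenvalues is standard; compare \cite[Theorem 2.8.3]{T}. Here is the version we need.

\begin{lemma}\label{lem:pot}
Let $M_N$ be random $N\times N$ matrices with $\|M_N\|\le C$ with high probability. Suppose that $f_N(z):=\frac1N\log|\det(M_N-z)|$ converges in probability to a finite deterministic limit $f(z)$ for almost every $z$. Then $\frac1{2\pi}\Delta f$ is a probability measure, and $L_{M_N}$ converges to it weakly, in probability.
\end{lemma}

\begin{proof}
Replacing $M_N$ by $0$ on the exceptional event, assume $\|M_N\|\le C$ always. Fix a disc $B$. Being an average of functions $\log|z-\lambda|$ with $|\lambda|\le C$, the function $f_N$ is bounded in $L^2(B)$ by a deterministic constant. Moreover $f_N\to f$ in measure for the product of $\bP$ and area on $B$. Uniform integrability gives $\bE\|f_N-f\|_{L^1(B)}\to0$. Hence, for $\varphi\in C_c^\infty(\bC)$,
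\[
\int\varphi\,dL_{M_N}=\frac1{2\pi}\int f_N\,\Delta\varphi\longrightarrow\frac1{2\pi}\int f\,\Delta\varphi\qquad\text{in probability}.
\]
All the $L_{M_N}$ are probability measures on one compact disc, so both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $z$, $\rho$ and $d$ as in Lemma \ref{lem:radius}. The symbol $b(\zeta):=a(\rho\zeta)-z$ has no zeros on $\bS$, its winding number is $d$, and $G(b)=\cL_{a,r}(z)$.

Let $r_N:=(N^2\delta_N)^{1/N}$, so that $r_N\to r$. For large $N$ let $\rho_N$ be the point of $I_{r_N}$ nearest to $\rho$. Then
\begin{equation}\label{eq:weights}
\rho_N\to\rho,\qquad \delta_N\rho_N^{\,i-j}\le N^{-2}\quad(1\le i,j\le N).
\end{equation}
With $D=\diag(\rho_N,\rho_N^2,\ldots,\rho_N^N)$ we have $D(T_N(a)+\delta_NE_N-z)D^{-1}=T_N(b)+F_N$, where
\[
F_N(i,j)=(\rho_N^{\,i-j}-\rho^{\,i-j})\,a_{i-j}+\delta_N\rho_N^{\,i-j}E_N(i,j).
\]
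By \eqref{eq:weights} and Assumption \ref{ass:hs},
\[
\|F_N\|\le\sum_k|a_k|\,|\rho_N^k-\rho^k|+N^{-2}\|E_N\|_{\HS}\to0\qquad\text{in probability}.
\]

Suppose $d\ne0$. Then $r>0$, so Assumption \ref{ass:ac} holds and the entries of $F_N$ are independent. In the corner entry $\xi_k$, the noise has the coefficient $\delta_N\rho_N^{2k-N-1}$ if $d>0$, and $\delta_N\rho_N^{N+1-2k}$ if $d<0$. The $N$-th root of this coefficient tends to $r/\rho$ in the first case and to $r\rho$ in the second. By \eqref{eq:cases}, the limit is $1$ in both cases. Hence, for each $\eta>0$ and all large $N$,
\[
\gL(\xi_k,e^{-\eta N})\le\max_{i,j}\gL\bigl(E_N(i,j),e^{-\eta N/2}\bigr)\to0 .
\]

Thus Proposition \ref{prop:corner} applies for every value of $d$, and gives
\[
\frac1N\log|\det(T_N(a)+\delta_NE_N-z)|\to\cL_{a,r}(z)\qquad\text{in probability}.
\]
Since $\|T_N(a)+\delta_NE_N\|\le\|a\|_\infty+1$ with high probability, Lemma \ref{lem:pot} finishes the proof.
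\end{proof}

\begin{remark}[The explicit potential]\label{rem:same}
Let $0<r<1$, and take $z\notin a(\bS)$ and $\rho$ as in the proof of Lemma \ref{lem:radius}. Put $d_1=w_z(1)$ and $m_+=N_+-d_1$. If $d_1>0$, let $\ell$ count the roots with $r<|\zeta_j|<1$. Then $w_z(r)=d_1-\ell$, so $w_z(\rho)=(d_1-\ell)_+$. If $d_1<0$, let $\ell$ count the roots with $|\zeta_j|>1/r$. Then $w_z(1/r)=N_+-\ell$, so $w_z(\rho)=-(\ell-N_+)_+$. If $d_1=0$, then $w_z(\rho)=0$. Substituting in \eqref{eq:jensen} and using \eqref{eq:cases}, we get
\[
\cL_{a,r}(z)=\log|a_*|+
\begin{cases}
\sum_{j\le m_++(\ell\wedge d_1)}\log|\zeta_j|+(d_1-\ell)_+\log r,&d_1>0,\\[2pt]
\sum_{j\le \ell\vee N_+}\log|\zeta_j|+(\ell-N_+)_+\log r,&d_1<0,\\[2pt]
\sum_{j\le m_+}\log|\zeta_j|,&d_1=0 .
\end{cases}
\]
This is the formula by which the potential is defined in \cite{B}.
\end{remark}

\subsection{Continuous symbols}\label{sec:cont}
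Only the first lemma needs to be extended.

\begin{lemma}\label{lem:cont}
Lemma \ref{lem:zero} and Proposition \ref{prop:corner} remain true for continuous symbols with no zeros on $\bS$.
\end{lemma}

\begin{proof}
Let $c$ be such a symbol, with winding number $0$, and fix $0<\vep<1/2$. By uniform approximation, $c=ph$ where $\|h-1\|_\infty\le\vep$ and $p$ is a Laurent polynomial. Then $p$ has no zeros on $\bS$ and winding number $0$. Define $U,V,\gamma,m$ from $p$, and $X,Y$, as in the proof of Lemma \ref{lem:zero}. Put $T=T_n(c)$ and $H=T_n(h)$, so that $\|H-\Id\|\le\vep$.

Comparing with the convolution of the Fourier coefficients of $u,h,v$, we see that the $(i,j)$ entry of $T-UHV$ vanishes if $i,j\le n-m$, and that of $T-VHU$ vanishes if $i,j>m$. Both differences are $O(1)$, so $Y(T-UHV)Y$ and $X(T-VHU)X$ are $O(1/n)$. The commutator of $X$ and $T_n(f)$ is $o(1)$ for Laurent polynomials $f$, hence by approximation for all continuous $f$. Therefore
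\[
\bigl((VHU)^{-1}X^2+(UHV)^{-1}Y^2\bigr)\,T=X^2+Y^2+o(1).
\]
As $X^2+Y^2\ge\frac12\Id$, this gives $T^{-1}=O(1)$. Since $T-UHV$ has rank at most $2m$, we obtain as before
\[
\log|\det T|=nG(p)+\log|\det H|+O(1).
\]
Both $\frac1n\log|\det H|$ and $G(p)-G(c)$ are at most $2\vep$ in absolute value. Letting $\vep\to0$ extends Lemma \ref{lem:zero}. The proof of Proposition \ref{prop:corner} now applies without change.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
Fix $z\notin a(\bS)$, and put $b=a-z$ and $F_N=\delta_NE_N$. Then $\|F_N\|\to0$ in probability. The log-potential of the claimed limit at $z$ is $G(b)$. By Lemma \ref{lem:pot}, it suffices to show that $\frac1N\log|\det(T_N(b)+F_N)|\to G(b)$ in probability.

In case (ii) we have $\delta_N^{1/N}\to1$, so this is Proposition \ref{prop:corner}, as extended by Lemma \ref{lem:cont}.

In case (i), \eqref{eq:core} and Step I of that proposition remain valid, since they use only $\|F_N\|\to0$. It remains to replace Step II when the winding number $d$ is nonzero. The hypothesis, with $\kappa=K+1$ and $M=\delta_N^{-1}T_N(b)$, gives $s_{\min}(A_0)\ge N^{-K-\beta}$ with high probability. The inverse of the Schur complement $S$ in \eqref{eq:schur} is a $|d|\times|d|$ block of $A_0^{-1}$. Hence $|\det S|\ge N^{-|d|(K+\beta)}$ with high probability, which is the required lower bound.
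\end{proof}

\end{document}
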